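# Smooth maps from arbitrarily clustered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When irregularly sampled data are smoothed by a weighted mean with kernel $w$, the expected map is the true field convolved with an effective kernel $w_{\rm eff}$. Lombardi & Schneider proved that $w_{\rm eff}$ is at least as broad as $w$ when the positions are independent and uniform. We study the same question when the positions form an arbitrary stationary point process. We prove that (1) a Gaussian kernel is never sharpened: no sampling reduces its weight area, raises its peak, or lowers any of its Rényi entropies; (2) for a Gaussian convolved with a kernel of bounded support, the worst-case weight area is exactly that of the Gaussian factor, and kernels of bounded support can be sharpened without limit; (3) in the plane, a kernel that is never sharpened and decays as fast as the Gaussian of equal weight area is that Gaussian; and (4) a rapidly decaying radial profile has a peak that no sampling can raise, in any dimension, if and only if it is a mixture of Gaussians. The Gaussian bound follows from an inequality for each individual datum, and holds for a single catalog up to a boundary term. We also give an exact expression for the extra blur in terms of the weight map of the survey.

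## 1. Introduction

Many astronomical maps are built from measurements available only where a star or a galaxy happens to lie. Extinction maps (Lombardi & Alves 2001) and weak lensing maps (van Waerbeke 2000) are typical cases. The usual estimator is the weighted mean

$$\tilde f(\theta)=\frac{\sum_n \hat f_n\,u_n\,w(\theta-\theta_n)}{\sum_n u_n\,w(\theta-\theta_n)}\;,\tag{1}$$

known in statistics after Nadaraya (1964) and Watson (1964). Here $\hat f_n$ is an unbiased measurement of a field $f$ at $\theta_n$, the weight function $w$ has unit integral, and $u_n>0$ is an intrinsic weight.

Lombardi & Schneider (2001, hereafter LS01) averaged Eq. (1) over independent, uniformly distributed positions. They found

$$\langle\tilde f\rangle=f*w_{\rm eff}\tag{2}$$

with an explicit *effective weight* $w_{\rm eff}$, and showed that for every $w$

$$\mathcal A_{\rm eff}\equiv\Big(\int w_{\rm eff}^2\Big)^{-1}\;\ge\;\Big(\int w^2\Big)^{-1}\equiv\mathcal A\;.\tag{3}$$

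The bias of the estimator thus has a definite direction: the *weight area* $\mathcal A$ can only grow.

Real positions are not independent. Stars and galaxies are clustered, close pairs are lost to blending, and masks remove whole groups of objects. Later work gave the covariance of the map (Lombardi & Schneider 2002) and treated independent positions with a known, non-uniform density (Lombardi & Schneider 2003). The analog of Eq. (3) in the latter paper measures kernels in numbers of objects, and not in area on the sky. Lombardi (2002) allowed for clustering, showed that a kernel representation persists, and described how to evaluate it by simulation. We know of no comparison between the widths of $w_{\rm eff}$ and $w$ that is valid for general correlated positions.

Here we assume only that the sampling is statistically homogeneous. Let $G_t$ be the normalized Gaussian in $d$ dimensions with variance $t$ along each axis. Our central result is that, *if $w=G_t*\nu$ and $\nu$ is a probability measure of bounded support, then*

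$$\inf_{\text{samplings}}\mathcal A_{\rm eff}=(4\pi t)^{d/2}\;.\tag{4}$$

The right-hand side is the weight area of $G_t$ alone. For a pure Gaussian, therefore, Eq. (3) survives *every* kind of clustering, and for every other kernel of this family it fails. For kernels of bounded support, which correspond to $t=0$, no lower bound remains. We obtain the same statements for a continuous family of measures of width, including the height of the peak.

The Laplace transform method of LS01 relies on independence, and we use instead the reverse hypercontractive inequality of Borell (1982). Its connection with negative powers of Laplace transforms also appears, for a different purpose, in Cordero-Erausquin et al. (2024). The closest distribution-free results we know concern only the weight that an object receives at its own position. Sums of such weights can be bounded by covering arguments, with constants that depend on the dimension (cf. Devroye & Wagner 1980). Their maximum over the $u_n$ is the maximum diversity of Leinster & Meckes (2016).

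Section 2 sets up the problem. In Sect. 3 we prove an inequality for a single object, and in Sect. 4 we average it to obtain the lower bound in Eq. (4). Section 5 contains the matching upper bound and the characterizations of Gaussians and their mixtures. Single catalogs are treated in Sect. 6, and further exact properties of Gaussian smoothing in Sect. 7. Examples and conclusions follow in Sects. 8 and 9. Appendix A recalls the proof of Borell's inequality.

## 2. Definitions and first results

We work in $\mathbb R^d$ and speak of areas in any dimension. A *sampling* is a random, almost surely non-empty set of distinct positions $\theta_n$ with weights $u_n>0$, whose joint distribution is invariant under translations. The density $\rho$ of objects and the mean total weight per unit area are taken to be finite. We require neither isotropy nor ergodicity, and each $u_n$ may depend on all the positions. The field $f$ is fixed and, given the sampling, $\hat f_n$ has mean $f(\theta_n)$.

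Weight functions are bounded, non-negative, and of unit integral. We introduce the *weight map* $W$ and the *relative weights* $a_n$,

$$W(\theta)=\sum_n u_n w(\theta-\theta_n)\;,\qquad a_n(\theta)=\frac{u_n w(\theta-\theta_n)}{W(\theta)}\;,\tag{5}$$

so that $\tilde f=\sum_n a_n\hat f_n$. Let $P_0$ be the probability that $W(\theta)=0$. In that case we set $a_n(\theta)=0$ and, following LS01, leave the configuration out of $\langle\tilde f(\theta)\rangle$.

We write $\langle\cdot\rangle_0$ for the Palm average, i.e. the average as seen from a typical object, which is placed at the origin and labeled $0$. The refined Campbell formula (Daley & Vere-Jones 2008, Chap. 13) states, for the quantity of interest and any bounded or non-negative $g$, that

$$\Big\langle\sum_n g(\theta-\theta_n)\,a_n(\theta)\Big\rangle=\rho\int g(x)\,\langle a_0(x)\rangle_0\,\mathrm dx\;.\tag{6}$$

Hence Eq. (2) holds for every sampling, with

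$$w_{\rm eff}(x)=\frac{\rho}{1-P_0}\,\langle a_0(x)\rangle_0\;.\tag{7}$$

Taking $g=1$ shows that $w_{\rm eff}$ has unit integral. If $w>0$ everywhere, then $P_0=0$ and this reads

$$\rho\,\Big\langle\int a_0(x)\,\mathrm dx\Big\rangle_0=1\;.\tag{8}$$

The integral of $a_n$ can be regarded as the area of the map that belongs to object $n$. Its mean is $1/\rho$, *whichever positive weight function is used*.

To measure the width of a bounded kernel $g$ of unit integral we use the *areas of order $p$*,

$$\mathcal A_p[g]=\|g\|_p^{\,p/(1-p)}\;,\qquad \|g\|_p=\Big(\int g^p\Big)^{1/p}\;,\tag{9}$$

completed by $\mathcal A_1[g]=\exp(-\int g\ln g)$ and $\mathcal A_\infty[g]=1/\|g\|_\infty$. Their logarithms are the Rényi entropies. They do not increase with $p$, and $\mathcal A_2$ is the weight area. For a Gaussian,

$$G_t^{\,p}=\|G_t\|_p^p\;G_{t/p}\;,\qquad \mathcal A_p[G_t]=\big(2\pi t\,p^{1/(p-1)}\big)^{d/2}\;.\tag{10}$$

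## 3. The weight of a single object

In this section and the next, $w=G_t*\nu$, where $t>0$ and $\nu$ is any probability measure. A pure Gaussian corresponds to a point mass $\nu$.

The weight map is $W=G_t*\xi$, with $\xi=\sum_n u_n\nu(\cdot-\theta_n)$. The integral of $(1+|y|)^{-d-1}$ against $\xi$ has finite mean. Hence, with probability one, all the functions $G_r*\xi$ with $r>0$ are positive, finite, and of at most polynomial growth. This property is invariant under translations, so it also holds almost surely in the Palm average. We fix one such configuration. No randomness enters the rest of this section.

We need the following result of Borell (1982). *Let $0<r_1<r_2$ and $q_1,q_2>0$ satisfy $r_1(1+q_1)=r_2(1+q_2)$. Then, for every positive measurable function $v$ and at every point,*

$$\Big[G_{r_1}*\big(G_{r_2-r_1}*v\big)^{-q_1}\Big]^{1/q_1}\le\Big[G_{r_2}*v^{-q_2}\Big]^{1/q_2}\;.\tag{11}$$

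We use it to compare our map with a second map, made from the same objects with a different width. Given $p$, define

$$t_*=\frac t2\Big(1+\frac1p\Big)\;,\qquad s=t-t_*\;.\tag{12}$$

Suppose first that $1<p<\infty$. In Eq. (11) choose $(r_1,q_1)=(t/p,\,p)$ and $(r_2,q_2)=(t_*,1)$. Both products $r(1+q)$ equal $2t_*$, and $r_2-r_1=s$. By the first identity in Eq. (10), we obtain for every $y$

$$\Big\|\frac{G_t(\cdot-y)}{G_s*v}\Big\|_p\le\|G_t\|_p\;\big(G_{t_*}*v^{-1}\big)(y)\;.\tag{13}$$

This also holds for $p=\infty$. In that case $s=t_*=t/2$, and the Cauchy–Schwarz inequality gives, at every $\theta$,

$$(G_{t/2}*v)(\theta)\,(G_{t/2}*v^{-1})(y)\ge\Big[\int\sqrt{G_{t/2}(\theta-z)\,G_{t/2}(y-z)}\,\mathrm dz\Big]^2=\frac{G_t(\theta-y)}{G_t(0)}\;.\tag{14}$$

If $0<p<1$, then $t_*>t$ and we exchange the two pairs $(r,q)$. Since $t/p-t_*=t_*-t$, the result is

$$\Big\|\frac{G_t(\cdot-y)}{v}\Big\|_p\ge\|G_t\|_p\;\Big(G_{t_*}*\big(G_{t_*-t}*v\big)^{-1}\Big)(y)\;.\tag{15}$$

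Now let $W^*$ and $a_n^*$ be the quantities (5) for the weight function $G_{t_*}*\nu$. In this second map, the area belonging to object $n$ is

$$m_n^*=\int a_n^*(\theta)\,\mathrm d\theta=u_n\int\Big(G_{t_*}*\frac1{W^*}\Big)(\theta_n+y)\,\nu(\mathrm dy)\;.\tag{16}$$

In the original map, $a_n$ is the average over $\nu(\mathrm dy)$ of the functions $u_nG_t(\cdot-\theta_n-y)/W$.

For $p>1$ we have $W=G_s*W^*$, so we can apply Minkowski's inequality and then Eq. (13) with $v=W^*$. For $p<1$ we have $W^*=G_{t_*-t}*W$. Minkowski's inequality for non-negative functions is then reversed, and we apply Eq. (15) with $v=W$. We conclude that, *for every object of the configuration,*

$$\begin{aligned}\|a_n\|_p&\le\|G_t\|_p\;m_n^*&&(1<p\le\infty)\;,\\ \|a_n\|_p&\ge\|G_t\|_p\;m_n^*&&(0<p<1)\;.\end{aligned}\tag{17}$$

For $p>1$, this says that an object can have a large weight only if it owns a large area in the narrower map. The areas $m_n^*$ share out the sky among the objects, however these are clustered.

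## 4. Ensemble average

Since $w>0$, we have $P_0=0$. For $1<p\le\infty$, Eq. (7), Minkowski's inequality and Eq. (17) give

$$\|w_{\rm eff}\|_p\le\rho\,\big\langle\|a_0\|_p\big\rangle_0\le\|G_t\|_p\;\rho\,\langle m_0^*\rangle_0=\|G_t\|_p\;.\tag{18}$$

The last step is Eq. (8) for the second map. For $0<p<1$ both inequalities are reversed, and so is the sign of the exponent in Eq. (9). For $p=1$, note that $\mathcal A_1[w_{\rm eff}]\ge\mathcal A_p[w_{\rm eff}]\ge\mathcal A_p[G_t]$ for all $p>1$, and let $p\to1$.

We have proved the **broadening theorem**: *if $w=G_t*\nu$, then for every sampling, in every dimension,*

$$\mathcal A_p[w_{\rm eff}]\ge\mathcal A_p[G_t]\qquad\text{for all }0<p\le\infty\;.\tag{19}$$

In particular, a Gaussian weight always has $\mathcal A_{\rm eff}\ge\mathcal A$ and $w_{\rm eff}\le w(0)$. Elliptical Gaussians are covered by a linear change of coordinates. Because the $u_n$ may depend on the positions, the bound also applies to schemes that reweight the objects, for example by their Voronoi areas.

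## 5. Non-Gaussian weights

We now ask how far a sampling can sharpen a given weight function. Throughout this section $1<p\le\infty$, and $M_p$ denotes the supremum of $\|w_{\rm eff}\|_p$ over all samplings.

### 5.1. Modulated densities

Let $e$ be a unit vector, and let $\eta(\theta)$ be a function of $e\cdot\theta$ with period $L$, bounded above and below by positive constants. Draw $r$ uniformly from $[0,L)$, and then draw a Poisson process of density $N\eta(re+\theta)$, with all $u_n=1$. This is a sampling in the sense of Sect. 2.

Fix $r$ and a bounded function $g$. The sum $N^{-1}\sum_n g(-\theta_n)w(-\theta_n)$ has mean $\int g(x)w(x)\eta(re-x)\,\mathrm dx$ and variance $O(1/N)$. Its ratio to the same sum with $g=1$ is bounded, and converges in probability as $N\to\infty$. Moreover $P_0\to0$. It follows that $\int g\,w_{\rm eff}\to\int g\,w_\eta$, where

$$w_\eta(x)=\frac1L\int_0^L\frac{w(x)\,\eta(re-x)}{(w*\eta)(re)}\,\mathrm dr\;.\tag{20}$$

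The $p$-norm of a kernel is the supremum of its integrals against bounded functions of unit dual norm. Therefore

$$M_p\ge\liminf_{N\to\infty}\|w_{\rm eff}\|_p\ge\|w_\eta\|_p\;.\tag{21}$$

### 5.2. Rapidly decreasing weights

Suppose that $w\le KG_t$ for some $K$ and $t$. For a vector $\lambda\ne0$, take $e=\lambda/|\lambda|$ and the sawtooth modulation $\eta(\theta)=\exp(-|\lambda|\{e\cdot\theta\})$. Here the braces denote the remainder modulo $L$.

Put $r=\beta L$ with $0<\beta<1$, and let $\delta=\min(\beta,1-\beta)$. The ratio $\eta(re-x)/\eta(re)$ equals $\mathrm e^{\lambda\cdot x}$ for $|x|<\delta L$. Elsewhere it is at most $\mathrm e^{|\lambda|L}\le\mathrm e^{|\lambda||x|/\delta}$. By dominated convergence, as $L\to\infty$ the integrand of Eq. (20) converges in the $1$-norm to the tilted kernel $w_\lambda$ defined below. So does its average over $\beta$, and the duality argument used for Eq. (21) gives

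$$M_p\ge\|w_\lambda\|_p\;,\qquad w_\lambda(x)=\frac{w(x)\,\mathrm e^{\lambda\cdot x}}{\int w(z)\,\mathrm e^{\lambda\cdot z}\,\mathrm dz}\;.\tag{22}$$

For $\lambda=0$ this follows from a constant $\eta$.

Write $w=b\,G_t$, with $0\le b\le K$, and $\lambda=y/t$. Then $w_\lambda(x)=b(x)G_t(x-y)/(G_t*b)(y)$. For finite $p$, Eq. (10) yields

$$\|w_\lambda\|_p=\|G_t\|_p\;\frac{(G_{t/p}*b^p)^{1/p}(y)}{(G_t*b)(y)}\;.\tag{23}$$

We want a lower bound on $\kappa=M_p/\|G_t\|_p$, and may assume that it is finite. Let $V=G_{t/p}*b$ and $t'=t-t/p$. Jensen's inequality and Eqs. (22) and (23) give

$$V\le(G_{t/p}*b^p)^{1/p}\le\kappa\,G_t*b=\kappa\,G_{t'}*V\;.\tag{24}$$

For $p=\infty$ we have $b(x)G_t(x-y)\le M_\infty\,(G_t*b)(y)$ for almost every $x$ and all rational $y$. Letting $y\to x$, we again find $V\le\kappa\,G_{t'}*V$ almost everywhere, now with $V=b$ and $t'=t$. In both cases $0<\|V\|_\infty\le K$, and taking essential suprema shows that $\kappa\ge1$.

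Suppose next that $\kappa=1$ and $d\le2$. The function $D=G_{t'}*V-V$ is non-negative, and for every $J$

$$\sum_{j=1}^J G_{jt'}*D=G_{(J+1)t'}*V-G_{t'}*V\le K\;.$$

For $d\le2$ the series $\sum_jG_{jt'}(x)$ diverges at every $x$, so $D=0$ almost everywhere. If $p$ is finite, Jensen's inequality in Eq. (24) is then an equality, and $b$ is constant. If $p=\infty$, then $b=G_{jt}*b$ for all $j$. The gradient of the right-hand side is $O(j^{-1/2})$, so again $b$ is constant. By normalization, $b=1$.

We have shown that, *if $w\le KG_t$ and $1<p\le\infty$, then*

$$\inf_{\text{samplings}}\mathcal A_p[w_{\rm eff}]\le\mathcal A_p[G_t]\;,\tag{25}$$

*and for $d\le2$ the inequality is strict unless $w=G_t$ almost everywhere.*

This has two consequences. First, let $w=G_t*\nu$ with $\nu$ of bounded support. Then $w$ is bounded by a multiple of $G_r$ for every $r>t$, and Eqs. (19) and (25) together give

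$$\inf_{\text{samplings}}\mathcal A_p[w_{\rm eff}]=\mathcal A_p[G_t]\qquad(1<p\le\infty)\;.\tag{26}$$

If $w$ itself has bounded support, every $r>0$ is allowed and the infimum is zero. This proves Eq. (4). Distinct translates of $G_t$ are not proportional and peak at different points, so $\mathcal A_p[G_t*\nu]>\mathcal A_p[G_t]$ unless $\nu$ is a point mass. Every non-Gaussian member of this family is therefore sharpened by some sampling.

Second, let $d\le2$ and fix $t$ by $\mathcal A_p[G_t]=\mathcal A_p[w]$. *If no sampling reduces $\mathcal A_p$, and $w/G_t$ is bounded, then $w=G_t$.* In this sense the Gaussian has the fastest decay compatible with Eq. (3) holding for all samplings, much as it is the extreme case in the uncertainty principle of Hardy (1933).

### 5.3. Mixtures of Gaussians

For the peak we can also treat kernels with heavy tails. Let $w=\int G_t\,\mu(\mathrm dt)$, where $\mu$ is a probability measure on $(0,\infty)$ and $w(0)<\infty$. Exponential and Moffat profiles are of this form.

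Fix $x$, put $\beta_t=\exp(-|x|^2/2t)$, and let $W_t$ be the weight map of $G_t$. By Eq. (14), the case $p=\infty$ of Eq. (18) holds at every point, so $\rho\langle u_0/W_t(x)\rangle_0\le1/\beta_t$. Since $W=\int W_t\,\mathrm d\mu$, the Cauchy–Schwarz inequality gives

$$\frac1{W(x)}\Big(\int\beta_t\,\mathrm d\mu\Big)^2\le\int\frac{\beta_t^2}{W_t(x)}\,\mathrm d\mu\;.$$

Multiplying by $\rho\,u_0\,w(x)$ and averaging, we obtain for every sampling

$$w_{\rm eff}(x)\le\frac{w(x)}{\int\beta_t\,\mathrm d\mu}=\frac{\int G_t(0)\,\beta_t\,\mathrm d\mu}{\int\beta_t\,\mathrm d\mu}\le w(0)\;.\tag{27}$$

The last step is Chebyshev's integral inequality: $G_t(0)$ decreases with $t$, while $\beta_t$ is non-decreasing.

Conversely, let $w$ be even, continuous, and largest at the origin. Suppose that its Fourier transform has a negative value $c$ at some wave vector $k$. Take $\eta=1+\epsilon\cos(k\cdot\theta)$ in Eq. (20), with $0<\epsilon<1$. Pairing the phases $\phi$ and $\phi+\pi$, we find

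$$\frac{w_\eta(0)}{w(0)}=\int_0^{2\pi}\frac{1+\epsilon\cos\phi}{1+\epsilon c\cos\phi}\,\frac{\mathrm d\phi}{2\pi}=1-\epsilon^2c\,(1-c)\int_0^{2\pi}\frac{\cos^2\phi}{1-\epsilon^2c^2\cos^2\phi}\,\frac{\mathrm d\phi}{2\pi}>1\;.\tag{28}$$

As $w_\eta$ is continuous, Eq. (21) shows that the peak is raised at high density. The samplings of Sect. 5.2 involve very large density contrasts, but here an arbitrarily weak modulation suffices.

A kernel whose peak is never raised must thus be positive definite. By the theorem of Schoenberg (1938), a continuous radial profile that is positive definite in every dimension and vanishes at infinity is a mixture of Gaussians. Together with Eq. (27), this proves the following. *Consider a continuous, non-negative radial profile that is largest at the origin and decays faster than any power, normalized in each dimension. Then $\|w_{\rm eff}\|_\infty\le w(0)$ holds for all samplings in all dimensions if and only if the profile is a mixture of centered Gaussians.*

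## 6. Finite fields

Because Eq. (13) is deterministic, the ensemble average can be replaced by an average over the field of one survey. Let $w=G_t$ and $1<p\le\infty$. Let $\Omega$ be a compact convex field of area $|\Omega|>0$ that contains a finite, non-empty catalog. The positions and the intrinsic weights are arbitrary, so masks and variations in depth are allowed. The field average of the smoothing kernel is

$$w_\Omega(x)=\frac1{|\Omega|}\sum_n(a_n\mathbf 1_\Omega)(\theta_n+x)\;.\tag{29}$$

It has unit integral, and $\int g\,w_\Omega$ is the mean over $\Omega$ of $\sum_n g(\theta-\theta_n)a_n(\theta)$.

The areas $m_n^*$ of the outermost objects are now infinite, so we introduce a cutoff. Let $\tau=st_*/t\le t/4$, choose a length $\ell$ with $\ell^2>\tau$, and set

$$H(z)=\exp\big[-\operatorname{dist}(z,\Omega)^2/2\ell^2\big]\;,\qquad v=W^*/H\;.$$

We use the identity $G_s(\theta-z)\,G_{t_*}(z-\theta_n)=G_t(\theta-\theta_n)\,G_\tau(z-z_n)$, where $z_n=(t_*\theta+s\theta_n)/t$. For $\theta\in\Omega$, convexity gives $z_n\in\Omega$, and hence $1/H(z)\le\exp(|z-z_n|^2/2\ell^2)$. Integrating over $z$ and summing over the objects,

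$$G_s*v\le\gamma\,W\quad\text{on }\Omega\;,\qquad\gamma=(1-\tau/\ell^2)^{-d/2}\;.\tag{30}$$

Equation (13) now gives $\|a_n\mathbf 1_\Omega\|_p\le\gamma\,\|G_t\|_p\int a_n^*H$. Since $\sum_na_n^*=1$, the triangle inequality shows that, *for every catalog in $\Omega$,*

$$\|w_\Omega\|_p\le\|w\|_p\;\frac{\gamma}{|\Omega|}\int H(z)\,\mathrm dz\;.\tag{31}$$

In the plane, the curve at distance $r$ from $\Omega$ has length $|\partial\Omega|+2\pi r$, where $|\partial\Omega|$ is the perimeter. The factor multiplying $\|w\|_p$ is then

$$\frac1{1-\tau/\ell^2}\left(1+\frac{\sqrt{\pi/2}\,|\partial\Omega|\,\ell+2\pi\ell^2}{|\Omega|}\right).\tag{32}$$

For a field of fixed shape and large size $L$, the choice $\ell=(tL)^{1/3}$ makes this $1+O\big((t/L^2)^{1/3}\big)$. The correction does not depend on the catalog.

## 7. Properties

We return to homogeneous samplings, keep $w=G_t$, and quantify the broadening.

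We shall twice use the following fact. If two real random variables $Y$ and $Y'$ have the same distribution, and $Y'-Y$ is bounded below, then $\langle Y'-Y\rangle=0$. To see this, clip both variables to $[-J,J]$. The clipped difference has zero mean, and its positive and negative parts increase to those of $Y'-Y$ as $J\to\infty$.

### 7.1. Second moments

At a fixed point $\theta$, the numbers $a_n(\theta)$ define a probability distribution for the offsets $\theta_n-\theta$. Differentiating $\ln W$, we find that its mean and covariance matrix are

$$\bar x=t\,\nabla\ln W\;,\qquad\Gamma=t\,\mathbb 1+t^2\,\nabla\nabla\ln W\;.\tag{33}$$

These are Tweedie's formulae (see Efron 2011). Since $\Gamma$ is non-negative, $\partial_e^2\ln W\ge-1/t$ along any unit vector $e$.

Take $Y=\partial_e\ln W(0)$ and $Y'=\partial_e\ln W(e)$. Their difference is the integral of $\partial_e^2\ln W$ along a unit segment, so $\langle\partial_e^2\ln W\rangle=0$. Thus $\langle\Gamma\rangle=t\,\mathbb 1$: the mean local covariance has its nominal value for every sampling. By Eq. (6),

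$$\int|x|^2\,w_{\rm eff}(x)\,\mathrm dx=t\,(d+B)\;,\qquad B\equiv t\,\big\langle|\nabla\ln W|^2\big\rangle\;.\tag{34}$$

Both sides may be infinite. The whole excess over the nominal value $td$ comes from the wandering of the local centroid $\bar x$.

Moreover $B>0$. Otherwise $W=G_t*\xi$ would be constant. The Fourier transform of $G_t$ has no zeros, so $\xi$ would be a uniform density, which a set of points is not. Hence $w_{\rm eff}\neq w$ for every sampling.

### 7.2. Size of the bias

Assume $B<\infty$. From Eq. (34) and the case $p=1$ of Eq. (19),

$$\int w_{\rm eff}\ln\frac{w_{\rm eff}}{w}=\frac B2-\ln\frac{\mathcal A_1[w_{\rm eff}]}{\mathcal A_1[w]}\le\frac B2\;.\tag{35}$$

By Pinsker's inequality, the left-hand side is at least $\|w_{\rm eff}-w\|_1^2/2$. Also, a Gaussian has the largest entropy at a given second moment. We conclude that

$$\big|\langle\tilde f\rangle-f*w\big|\le\sqrt B\;\|f\|_\infty\;,\qquad 1\le\frac{\mathcal A_1[w_{\rm eff}]}{\mathcal A_1[w]}\le\Big(1+\frac Bd\Big)^{d/2}.\tag{36}$$

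For independent positions, LS01 identified the weight number $\mathcal N=\rho\mathcal A$ as the parameter that controls the bias. Inserting their high-density expansion in Eq. (34) gives $B\simeq1/\mathcal N$ in the plane. Under clustering, $B$ takes over this role. For an ergodic sampling it can be measured from the weight map, with no model of the correlations.

### 7.3. Variance of the map

The response of a single map to a wave of wave vector $k$ is

$$R(\theta)=\sum_na_n(\theta)\,\mathrm e^{\mathrm ik\cdot(\theta_n-\theta)}=\mathrm e^{-t|k|^2/2}\;\frac{W(\theta+\mathrm itk)}{W(\theta)}\;,\tag{37}$$

where $W$ is continued analytically. We bound it by a subharmonicity argument of the kind used for almost periodic functions by Jessen & Tornehave (1945).

The entire function $F(\zeta)=W(\zeta tk)$ grows at most polynomially in the strip $|\operatorname{Im}\zeta|\le1$, and $|F(\alpha-\mathrm i)|=|F(\alpha+\mathrm i)|$ for real $\alpha$. The subharmonic function $\ln|F|$ is therefore bounded by its Poisson integral over the edges of the strip:

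$$\ln F(0)\le\int\omega(\alpha)\ln|F(\alpha+\mathrm i)|\,\mathrm d\alpha\;,\qquad\omega(\alpha)=\frac1{2\cosh(\pi\alpha/2)}\;.$$

Since $\omega$ is even and has unit integral, Eq. (37) turns this into

$$0\le\frac{t|k|^2}2+\int\omega(\alpha)\ln|R(\alpha tk)|\,\mathrm d\alpha+\frac12\int\omega(\alpha)\ln\frac{F(\alpha)F(-\alpha)}{F(0)^2}\,\mathrm d\alpha\;.$$

The last logarithm is the difference of the equally distributed variables $\ln[F(\alpha)/F(0)]$ and $\ln[F(0)/F(-\alpha)]$. By Eq. (33) it is at least $-\alpha^2t|k|^2$, so its mean vanishes. This lower bound and $|R|\le1$ allow us to average under the integrals. With Jensen's inequality we find

$$\langle\ln|R|\rangle\ge-t|k|^2/2\;,\qquad\langle|R|^2\rangle\ge\mathrm e^{-t|k|^2}\;.\tag{38}$$

Suppose now that $f$ is a homogeneous random field, independent of the sampling and measured without errors. Integrating Eq. (38) against its power spectrum, we see that *the variance of the map is at least that of $f*w$, for every sampling*. In contrast, by Eq. (19) and Parseval's identity, the integral of $|\langle R\rangle|^2$ over $k$ is at most its nominal value.

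## 8. Examples

We take up the three weight functions discussed in LS01.

### 8.1. Top-hat

For independent uniform positions with equal intrinsic weights, a top-hat has $w_{\rm eff}=w$. For any sampling, $w_{\rm eff}$ has unit integral and vanishes outside the support of $w$. The Cauchy–Schwarz inequality then gives $\mathcal A_{\rm eff}\le\mathcal A$. Correlations can thus *only* sharpen a top-hat, the opposite of the Gaussian case.

The effect can be large even for very regular data. Take a top-hat of unit radius and a randomly shifted hexagonal lattice with spacing slightly above one. The map is defined everywhere, and close to each object no other object contributes. Hence $w_{\rm eff}=\rho$ near the origin, and $w_{\rm eff}(0)/w(0)$ approaches $2\pi/\sqrt3\simeq3.6$.

### 8.2. Gaussian

For a randomly shifted integer lattice in one dimension, Poisson summation gives

$$w_{\rm eff}(x)=\frac{G_t(x)}{\sum_nG_t(x-n)}=G_t(x)\big[1-2\epsilon\cos2\pi x+O(\epsilon^2)\big]\;,\qquad\epsilon=\mathrm e^{-2\pi^2t}\;.\tag{39}$$

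The two kernels cross infinitely often, whereas the proof of Eq. (3) in LS01 rests on a crossing at a single value of $w$. For large $t$, the weight enclosed in $|x|<3/4$ even *exceeds* its nominal value, by about $2\epsilon\,G_t(0)/\pi$. Equation (19) therefore cannot be strengthened to a comparison of enclosed weights.

### 8.3. Parabolic weight

The planar kernel $w=(2/\pi)(1-|x|^2)$, for $|x|<1$, has bounded support. By Sect. 5.2, its effective weight area can be made arbitrarily small. Its Fourier transform, $8J_2(|k|)/|k|^2$, is negative for $5.14<|k|<8.41$. By Eq. (28), a density ripple of arbitrarily small amplitude in this range raises the peak, provided the mean density is high enough.

## 9. Conclusions

We have examined the weighted mean under arbitrary correlations between the positions of the data. Our findings are the following.

1. A Gaussian weight is never sharpened. Its areas of all orders, including the weight area and the inverse peak height, can only grow.
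2. For a Gaussian convolved with a kernel of bounded support, the worst-case weight area is exactly that of the Gaussian factor. For a weight of bounded support it is zero.
3. In one and two dimensions, a weight that is never sharpened and is bounded by a multiple of the Gaussian of equal weight area must be that Gaussian.
4. The peak of a mixture of centered Gaussians is never raised. Among continuous, rapidly decaying radial profiles peaked at the origin, no others have this property in every dimension.
5. For orders $p>1$, the Gaussian bound holds for any single catalog in a convex field, up to a boundary term that does not depend on the catalog.
6. The extra second moment of a Gaussian effective weight is exactly $tB$, where $B$ is determined by the weight map. The same number bounds the bias of the mean map.
7. The variance of a Gaussian-smoothed signal that is independent of the sampling is never below its nominal value.

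We have not determined whether all mixtures of Gaussians satisfy $\mathcal A_{\rm eff}\ge\mathcal A$ for every sampling. Equation (27) gives only the weaker bound $\mathcal A_{\rm eff}\ge1/w(0)$.

## Appendix A: Reverse hypercontractivity

To make the constants in Eq. (11) easy to check, we recall its standard derivation from the logarithmic Sobolev inequality (see Mossel et al. 2013 for the history). That inequality (Gross 1975) states that, for smooth positive $\Phi$,

$$E\equiv G_r*(\Phi\ln\Phi)-(G_r*\Phi)\ln(G_r*\Phi)\le\frac r2\,G_r*\frac{|\nabla\Phi|^2}{\Phi}\;.\tag{A.1}$$

Assume first that $v$ lies between two positive constants. For $r_1\le r\le r_2$, define $q(r)$ by $r(1+q)=r_1(1+q_1)$, so that $q'=-(1+q)/r$. Put $\Phi=(G_{r_2-r}*v)^{-q}$ and $\Lambda(r)=(G_r*\Phi)^{1/q}$. The heat equation $\partial_rG_r=\frac12\Delta G_r$ gives

$$\Big(\partial_r+\frac12\Delta\Big)\Phi=\frac{1+q}{2q}\,\frac{|\nabla\Phi|^2}{\Phi}+\frac{q'}q\,\Phi\ln\Phi\;,$$

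and therefore

$$\frac{\mathrm d\ln\Lambda}{\mathrm dr}=\frac{1+q}{r\,q^2\,G_r*\Phi}\left[\frac r2\,G_r*\frac{|\nabla\Phi|^2}{\Phi}-E\right]\ge0\;.\tag{A.2}$$

Since $\Lambda$ is continuous up to $r_2$, we get $\Lambda(r_1)\le\Lambda(r_2)$, which is Eq. (11).

For general $v$, we may assume that the right-hand side of Eq. (11) is finite. Apply the result to $\min(v,J)+\delta$ and let $\delta\to0$ by monotone convergence. Replacing $\min(v,J)$ by $v$ can only decrease the left-hand side, and the right-hand side converges as $J\to\infty$ by dominated convergence.
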